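# Tight Query Bounds for Constrained Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the randomized query complexity of maximizing a monotone submodular function $f$ on $n$ elements under a cardinality constraint $k$. The answer depends on the precision of $f$. Fix a ratio $\alpha<1-1/e$, and suppose that all marginal values are integers at most $M$, where $M>1/\alpha$. For every $k$ up to a constant fraction of $n$, we show that

$$\Theta\left(\frac{n\log M}{\log (kM)}\right)$$

value queries are necessary and sufficient. In particular, for bounded $M$ and growing $k$, a $(1-1/e-\varepsilon)$-approximation takes only $o(n)$ queries. For real-valued functions we obtain the tight lower bound $\Omega(n)$, removing the logarithmic losses in the bounds of Li and Shroff and of Peng and Rubinstein.

We also settle the case $M\le1/\alpha$. The algorithm for this case finds a base of any matroid of rank $r\le n/2$ with the optimal $\Theta(r\log(n/r)/\log(2r))$ rank queries. Finally, we extend the speedup to $p$-systems, and show that the greedy ratio $1/(p+1)$ is optimal for every $p\ge2$.

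The algorithms reduce submodular queries to coin weighing. The main lower bound rests on a general inequality showing that adaptive linear queries cannot learn the leading digits of a vector without paying for its other digits.

## 1 Introduction

A set function $f:2^E\to\mathbb R^+$ is submodular if the gain from adding an element can only shrink as the set grows. Coverage functions and matroid rank functions are standard examples. The basic optimization problem is $\max\{f(S):|S|\le k\}$ for monotone $f$. The greedy algorithm achieves the ratio $1-1/e$ with $O(nk)$ value queries [25], and polynomially many queries cannot give a better constant [24].

Since evaluating $f$ can be expensive, much work has gone into reducing the number of queries. For the ratio $1-1/e-\varepsilon$, Badanidiyuru and Vondrák [2] used $O(\frac n\varepsilon\log\frac n\varepsilon)$ queries. Li and Shroff [19] reduced this to $O(n\max\{\varepsilon^{-1},\log\log k\})$, and later work reached $O(n/\varepsilon)$ [17, 18]. With randomization, $O(n\log\frac1\varepsilon)$ queries suffice [6, 22].

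Li and Shroff also proved that beating the ratio $1/2$ at $k=n/2$ takes $\Omega(n/\log n)$ queries. An $\Omega(n/k)$ bound followed [17, 18], and Peng and Rubinstein [26] strengthened it to $\tilde\Omega(n)$. Outside the case of constant $k$, these results leave a basic question open. *Is a constant number of queries per element necessary, or can a sublinear number of queries find a good solution?* We show in Section 3 that both answers occur, and we determine the whole transition between them.

A second question concerns the $p$-system constraint, also studied in [2, 19]. Greedy achieves $1/(p+1)$ [12], while the hardness result of Feldman, Harshaw and Karbasi [11] only excludes ratios above $1-e^{-1/p}$. *Can greedy be improved on general $p$-systems?* Section 5 gives a negative answer for $p\ge2$.

### 1.1 Main Results

Call $f$ *$M$-bounded* if it is monotone, submodular and integer-valued, with $f(\emptyset)=0$ and $f(\{e\})\le M$ for all $e$. Let $Q_\alpha(n,k,M)$ be the least worst-case expected number of queries of a randomized $\alpha$-approximation algorithm for such functions.

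**Theorem 1.** For every constant $\alpha\in(0,1-1/e)$ there is $c>0$ such that, for all $M\ge 1$ and $1\le k\le cn$,

$$Q_\alpha(n,k,M)=\begin{cases}\Theta\left(\dfrac{k\log(n/k)}{\log(2k)}\right)&\text{if } M\le1/\alpha,\\[3mm] \Theta\left(\dfrac{n\log M}{\log(kM)}\right)&\text{if } M>1/\alpha.\end{cases}$$

The implied constants depend only on $\alpha$.

The main upper bound comes from our Weighing Greedy (WG) algorithm. It does not need to know $M$, and its cost depends only on the average singleton value.

**Theorem 2.** Let $f$ be integer-valued, monotone and submodular, let $\mu=\frac1n\sum_ef(\{e\})$, and let $0<\varepsilon\le1/e$. A randomized polynomial-time algorithm achieves the ratio $1-1/e-2\varepsilon$ under a cardinality constraint $k$, with an expected number of queries

$$O\left(n\log\frac1\varepsilon\cdot\min\left\{1,\frac{\log(2+\mu)}{\log(2+\varepsilon k)}\right\}\right).$$

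For example, maximum coverage with bounded average set size and $k=n^{\Omega(1)}$ takes $O(n/\log n)$ queries for fixed $\varepsilon$. To our knowledge, no $o(n)$ bound was known for this class. The saving is in queries, and we do not claim sublinear running time.

The matching lower bound is as follows.

**Theorem 3.** Fix $c\in(0,1)$, an integer $T\ge2$, and $\alpha>c+(1-c)/T$. For all $1\le k\le cn$ and $M\ge T$,

$$Q_\alpha(n,k,M)=\Omega\left(\frac{n\log M}{\log(kM)}\right).$$

For modular $M$-bounded functions, the lower bound is $\Omega(n\log M/\log(nM))$.

Taking $T$ large and $M=n$ shows that every constant ratio $\alpha>c$ requires $\Omega(n)$ queries, even for modular functions. The factor $\log M$ comes from a general statement about linear queries.

**Theorem 4.** Let $L,t\ge2$ be integers, let $x$ be uniform on $\{0,\dots,L^t-1\}^m$, and let $u=\lfloor x/L^{t-1}\rfloor$ be its vector of leading digits. Let $\Pi$ be the sequence of answers received by a deterministic algorithm that makes adaptive linear queries to $x$. Then

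$$I(u;\Pi)\le\frac{3H(\Pi)}{t-1}+\frac{5m}{L}.$$

The first case of Theorem 1 follows from an exact algorithm.

**Theorem 5.** Let $g$ be integer-valued, monotone and submodular, with $1\le R=g(E)\le n$. A zero-error polynomial-time algorithm finds a set of size at most $R$ and value $R$, using $O(R\log(2n/R)/\log(2R))$ expected queries. In particular, finding a base of a matroid of rank $1\le r\le n/2$ has randomized rank-query complexity $\Theta(r\log(n/r)/\log(2r))$.

**Additional Results.** For $p$-systems we obtain the same speedup and the optimal ratio.

**Theorem 6.** Fix $M\ge1$ and $0<\varepsilon\le1/e$, and consider maximizing an $M$-bounded function over a $p$-system.

(a) Given a number $V$ with $2\le V\le OPT$, the ratio $(1-2\varepsilon)/(p+1)$ is achievable with $O(n/\log V)$ expected value queries and $O(n)$ independence queries.

(b) For every fixed real $p\ge2$, the ratio $1/(p+1)+\varepsilon$ requires $2^{\Omega(n)}$ independence queries in the worst case, even for randomized algorithms and a known $1$-bounded objective.

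### 1.2 Techniques and Intuitions

**The coin weighing game.** Alice holds $b$ coins with small integer weights, and Bob may ask for the total weight of any subset. Bob can learn all the weights with $O(b/\log b)$ questions [7, 10, 20]. His strategy needs exact additivity, which submodular functions lack.

**Making random batches additive.** If a random batch is often non-additive over the current solution, then adding a random batch noticeably decreases the average marginal value. This average can decrease by at most $\mu$ in total. Spending a small part of the budget on random batches therefore makes the expected error in additivity tiny. The error is an integer, so it is usually zero. The same type of potential argument underlies the pinning lemma and correlation rounding [23, 27].

**Leading digits are expensive.** As in [26], we split each weight among several players. The method of [4] for set disjointness shows that an algorithm must learn $\Omega(n)$ bits about the leading digits of the shares. Dividing by the length of an answer would lose a logarithm. Theorem 4 recovers it by showing that the answers must then carry $\Omega(n\log M)$ bits in total.

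### 1.3 Additional Related Work

Coin weighing with integer weights is treated in [5, 13, 21]. Chakrabarty and Liao [8] used coin weighing to learn partition matroids from rank queries. Gribelyuk et al. [14] transfer lower bounds from real to integer linear sketches using lattice methods, which is close in spirit to Theorem 4. Fast algorithms for matroid constraints appear in [3, 28], and lower bounds for $p$-systems under memory restrictions appear in [1].

## 2 Preliminaries

**Notations.** We write $n=|E|$, $[m]=\{1,\dots,m\}$ and $f(A\mid X)=f(A\cup X)-f(X)$. All functions satisfy $f(\emptyset)=0$. An optimal solution is denoted by $O$, and its value by $OPT$. Approximation ratios refer to the expected value of an always feasible output.

**$p$-system.** A nonempty down-closed family is a $p$-system if $|A|\le p|B|$ whenever $A$ is an independent subset and $B$ is a maximal independent subset of the same set.

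**Sampling.** Suppose that $f$ is monotone submodular and a random set $A'\subseteq A$ contains each element with probability at least $q$. Then

$$\mathbb Ef(A')\ge qf(A).\tag{1}$$

Indeed, after ordering $A$, we have $f(A')\ge\sum_{e\in A'}f(e\mid\text{predecessors of $e$ in }A)$.

**Information.** The symbol $\log$ has base $2$, while entropy $H$ and mutual information $I$ are in nats. We write $\mathrm{TV}$ for total variation distance and use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The transcripts of a deterministic algorithm form a prefix-free code. Thus $Q$ expected queries, each with at most $a$ possible answers, give a transcript of entropy at most $Q\ln a$.

**Coin weighing.** The next lemma is known in various forms [5, 13, 20]. We include a proof following the constructions of Lindström and Bshouty.

**Lemma 7.** Let $b\ge2$. The weights of at most $b$ coins, which are non-negative integers with sum $W$, can be found in polynomial time with $O(b\min\{1,\log(2+W/b)/\log b\})$ subset weighings.

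**Proof:** First consider $c\ge2$ coins with weights in $\{0,\dots,D\}$, where $D\ge1$. For $\nu\ge2$, put

$$J_\nu=1+\left\lfloor\frac{\nu/2-1}{\log(D+1)}\right\rfloor.$$

Take the least $\nu$ with $2^{\nu-1}J_\nu\ge c$. Minimality gives $2^\nu=O(c\log(2D)/\nu)$, and hence $2^\nu=O(c\log(2D)/\log c)$.

Give the coins distinct labels $(A,j)$, where $A\subseteq[\nu]$, $|A|\ge\nu/2$ and $0\le j<J_\nu$. For each label choose a family of $(D+1)^j$ even-size subsets of $A$. For each $Z\subseteq[\nu]$, weigh the coins $(A,j)$ whose family contains $Z\cap A$, and call the result $F(Z)$.

In the sum $\sum_{Z\subseteq A}(-1)^{|Z|}F(Z)$, every coin $(A',j)$ with $A\not\subseteq A'$ cancels, and coin $(A,j)$ has coefficient $(D+1)^j$. Process the sets $A$ in decreasing order of size. After subtracting the known coins, the weights of the coins $(A,j)$ are the digits of this sum in base $D+1$.

Weighing individually when $c\le\sqrt b$, we can therefore handle any $c$ such coins with $O(c\log(2D)/\log b+\sqrt b)$ weighings.

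Now consider the lemma. Find $W$ with one weighing. If $W\ge b^2$, weigh the coins individually. Otherwise pad their number to a power of two $b'\in[b,2b)$, and place them at the leaves of a binary tree. We find the weights $W_v$ of all nodes from the top down. On each level, group the nodes of positive weight by $\lfloor\log W_v\rfloor$, and treat the left children in each group as coins. The total cost is

$$O\Big(\sum_v\frac{\log(2+W_v)}{\log b}+\sqrt b\log^2b\Big).$$

By concavity, the level with $b'/2^i$ nodes contributes at most $(b'/2^i)(i+\log(2+W/b))$ to $\sum_v\log(2+W_v)$. Summing over $i$ proves the lemma. $\square$

## 3 Optimal Query Complexity for Cardinality Constraint

We present the algorithm in Section 3.1 and the lower bounds in Section 3.2.

### 3.1 Main Algorithm and Analysis

A set $B$ is *additive over $X$* if $f(A\mid X)=\sum_{e\in A}f(e\mid X)$ for all $A\subseteq B$. It suffices to have this equality for $A=B$, because

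$$f(B\mid X)\le f(A\mid X)+f(B\setminus A\mid X)\le\sum_{e\in B}f(e\mid X).$$

By integrality, it follows that

$$\mathbb 1[B\text{ is not additive over }X]\le\sum_{e\in B}f(e\mid X)-f(B\mid X).\tag{2}$$

**Lemma 8.** Let $|B|\le b$, where $b\ge2$, and let $W=f(B\mid X)$. There is a deterministic procedure $\mathrm{Read}(B,X)$ that decides whether $B$ is additive over $X$ and, if so, returns $f(e\mid X)$ for all $e\in B$. It makes $O(b\min\{1,\log(2+W/b)/\log b\})$ queries.

**Proof:** For $A\subseteq B$ define

$$\lambda(A)=f(A\mid X)+f(B\setminus A\mid X)-f(B\mid X).$$

This function is non-negative, symmetric and submodular. Its zeros are therefore closed under complement and intersection (cf. [9]).

Give the elements of $B$ distinct labels of $\lceil\log b\rceil$ bits. For each bit, evaluate $\lambda$ on the set of elements having that bit equal to one. If $B$ is additive, all these values vanish. Conversely, if they vanish, then $\lambda$ vanishes on singletons. Thus $f(e\mid X)=f(e\mid X\cup(B\setminus\{e\}))$ for every $e\in B$, and $B$ is additive. In that case apply Lemma 7. $\square$

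Our algorithm is stochastic greedy [6, 22] with two changes. It obtains marginal values through Read, and it occasionally adds a random batch to the solution. We assume $\varepsilon k\ge16$, since otherwise ordinary stochastic greedy proves Theorem 2.

**Algorithm 1: Weighing Greedy (WG)**

1. Let $s$ be the least power of two with $s\ge\frac nk\ln\frac1\varepsilon$, and $b$ the largest power of two with $b\le(\varepsilon k)^{1/4}$.
2. Set $\ell=\max\{s,b\}$, $N=\lceil ks/\ell\rceil$, $\eta=\varepsilon k/(bN)$ and $X=\emptyset$.
3. Repeat for $N$ rounds:
   - Draw $\ell$ independent uniform elements. Cut this sequence into *batches* of length $b$ and, separately, into *windows* of length $s$.
   - Call $\mathrm{Read}(B,X)$ for every batch $B$.
   - For each window in order, add to $X$ an element of the window with largest current marginal value. Ignore all windows after the $k$-th window of the run.
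   - With probability $\eta$, add $b$ fresh independent uniform elements to $X$.
4. Return $X$ if $|X|\le k$, and a uniformly random $k$-subset of $X$ otherwise.

Since $bN\ge k$, we have $\eta\le1$.

#### 3.1.1 Performance Analysis of WG

**Lemma 9.** WG is a $(1-1/e-2\varepsilon)$-approximation algorithm.

**Proof:** Pad $O$ to size $k$, and let $\bar f=\min\{f,OPT\}$. This function is monotone submodular, and an element with largest $f$-marginal also has largest $\bar f$-marginal.

A window meets $O$ with probability at least $1-e^{-sk/n}\ge1-\varepsilon$. Given this event, its first element of $O$ is uniform in $O$. The expected gain in $\bar f$ from the window is therefore at least $(1-\varepsilon)(OPT-\bar f(X))/k$. Random additions cannot decrease $\bar f$, so the final set satisfies

$$\mathbb E\bar f(X)\ge(1-e^{-(1-\varepsilon)})OPT\ge(1-1/e-\varepsilon)OPT.$$

Let $C$ be the set of elements added in the last step of the rounds. Then $|X|\le k+|C|$ and $\mathbb E|C|\le\eta Nb=\varepsilon k$. By (1), the output has conditional expected value at least $\bar f(X)-OPT\cdot|C|/k$. Taking expectations completes the proof. $\square$

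#### 3.1.2 Query Complexity Analysis of WG

Let $\beta(X)$ be the probability that a sample of $b$ independent uniform elements is not additive over $X$.

**Lemma 10.** Let $X_1\subseteq\dots\subseteq X_{N+1}$ be generated by any process in which each round, independently with probability $\eta$, adds a fresh sample of $b$ uniform elements. Then

$$\sum_{i=1}^N\mathbb E\beta(X_i)\le b\mu/\eta.$$

**Proof:** The potential $\Phi(X)=\frac1n\sum_ef(e\mid X)$ is non-increasing and lies in $[0,\mu]$. For a sample $B=\{e_1,\dots,e_b\}$, put $\Delta(X)=\Phi(X)-\mathbb E_B\Phi(X\cup B)$. Counting repeated elements only increases the right side of (2), so

$$\beta(X)\le\sum_{j=1}^b\Big(\Phi(X)-\mathbb E\Phi(X\cup\{e_1,\dots,e_{j-1}\})\Big)\le b\Delta(X).$$

Given the past, round $i$ decreases $\Phi$ by at least $\eta\Delta(X_i)$ in expectation. Hence $\eta\sum_i\mathbb E\Delta(X_i)\le\mu$. $\square$

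**Proof of Theorem 2:** Consider a batch on which Read succeeds. If $s\ge b$, the set $X$ does not change before the returned values are used. If $s<b$, it changes only by elements of this batch. By additivity, the returned values remain correct for elements outside $X$, and elements inside $X$ have marginal zero. So the batch needs no further queries. A non-additive batch needs $O(b)$ further queries.

There are $N\ell/b$ batches, and $N\ell\le2ks=O(n\log\frac1\varepsilon)$. Each batch costs $O(b)$, which proves the query bound when $\mu>(\varepsilon k)^{1/4}$.

Suppose that $\mu\le(\varepsilon k)^{1/4}$. Since $\mathbb Ef(B\mid X)\le b\mu$, Lemma 8 and Jensen's inequality bound the expected cost of all calls to Read by $O(N\ell\log(2+\mu)/\log b)$. By Lemma 10, the expected further cost is

$$O\left(\ell\cdot\frac{b\mu}{\eta}\right)=O\left(N\ell\cdot\frac{b^2\mu}{\varepsilon k}\right)=O(N\ell/b).$$

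As $\log b=\Theta(\log(\varepsilon k))$, these bounds and Lemma 9 prove the theorem. $\square$

### 3.2 Lower Bounds on Query Complexity

#### 3.2.1 A general inequality for linear queries

**Proof of Theorem 4:** Each possible transcript $\tau$ determines a query matrix $A_\tau$ and an answer vector $y_\tau$. The input $x$ produces $\tau$ exactly when $A_\tau x=y_\tau$. Different transcripts give different answers to a common query, so the corresponding affine subspaces of $\mathbb R^m$ are disjoint.

Let $U_j$ be uniform on $\{0,\dots,L^j-1\}^m$, independently of $x$. For a fixed matrix $A$, define $h_j(A)=H(AU_j)$, and let $\bar h_j=\mathbb E\,h_j(A_\Pi)$. We compare $\Pi$ with these non-adaptive quantities in three steps.

*Step 1: the sequence $\bar h_j$ is concave, and $\bar h_0=0$.* Fix $A$ and $j\ge1$. Let $a_0,\dots,a_j$ be the independent digit vectors of $U_{j+1}$, and put

$$X=Aa_0,\qquad Y=A\sum_{i=1}^{j-1}L^ia_i,\qquad Z=L^jAa_j.$$

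Multiplication by $L$ preserves entropy. Data processing therefore gives the following instance of the Kaimanovich–Vershik inequality [16]:

$$h_{j+1}(A)-h_j(A)=I(Z;X+Y+Z)\le I(Z;Y+Z)=h_j(A)-h_{j-1}(A).$$

*Step 2: lower bounds on the entropy of $\Pi$.* Fix $A$, $y$ and an integer cube of side $L^j$, where $j\ge1$. Let $X$ be uniform on the solutions of $Az=y$ in this cube, assuming that there are some, and independent of $U_{j-1}$. The sum $X+U_{j-1}$ determines $AU_{j-1}$, so

$$H(X+U_{j-1})\ge h_{j-1}(A)+H(X+U_{j-1}\mid U_{j-1})=h_{j-1}(A)+H(X).$$

The sum lies in a cube of side at most $L^j(1+1/L)$, so its entropy is at most $m\ln L^j+m/L$. Hence the solutions occupy at most a fraction $\exp(-h_{j-1}(A)+m/L)$ of the original cube.

Apply this to the whole cube, and to each subcube on which $u$ is constant. We obtain

$$H(\Pi)\ge\bar h_{t-1}-m/L,\qquad H(\Pi\mid u)\ge\bar h_{t-2}-m/L.\tag{3}$$

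*Step 3: an upper bound on the entropy of $\Pi$.* Let $V,V'$ be independent copies of $U_{t+1}$, and put $Z=x+V$. Then

$$I(\Pi;Z)\le I(x;Z)=H(Z)-H(V)\le m/L.$$

For each $z$, define $q_z(\tau)=\Pr_{V'}[A_\tau(z-V')=y_\tau]$. Disjointness of the affine subspaces gives $\sum_\tau q_z(\tau)\le1$. By Gibbs' inequality,

$$H(\Pi\mid Z)\le\mathbb E[-\ln q_Z(\Pi)]=\mathbb E\Big[-\ln\Pr_{V'}[A_\Pi V'=A_\Pi V]\Big]=\bar h_{t+1}.$$

The last equality uses the independence of $V$ and $\Pi$. Thus

$$H(\Pi)\le\bar h_{t+1}+m/L.\tag{4}$$

By Step 1, each of the three increments from $\bar h_{t-2}$ to $\bar h_{t+1}$ is at most $\bar h_{t-1}/(t-1)$. Combining (3) and (4),

$$I(u;\Pi)\le\bar h_{t+1}-\bar h_{t-2}+\frac{2m}L\le\frac{3(H(\Pi)+m/L)}{t-1}+\frac{2m}L.$$

This proves the theorem. $\square$

#### 3.2.2 Randomized lower bound

We now prove Theorem 3. Choose $\gamma\in(0,1/2)$ so small that $c'=c+\gamma<1$, $\lambda=1/T+\gamma<1$, and

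$$\lambda+(1-\lambda)c'+\gamma\le\alpha(1-\gamma)^2.\tag{5}$$

Put $K_0=\lceil1/\gamma\rceil$ and $c_1=(1-c')\gamma^4/(128T^2K_0)$. Fix a multiple $L$ of $K_0$ with $L\ge10/c_1$. We may assume $n\ge\gamma^{-3}$.

**The hard distribution.** We use two choices of parameters.

- *Coarse case, $M<TL^2$.* Set $K=2$, $d=1$, $w_0=0$ and $\Gamma=T$.
- *Fine case, $M\ge TL^2$.* Let $t\ge2$ be largest with $TL^t\le M$. Set $K=K_0$, $d=L^t/K$, $w_0=1$ and $\Gamma=TL^t$.

Each element $i\in[n]$ is *heavy* with probability $\pi=\min\{4k/(\gamma n),c'\}$, and *light* otherwise. It also receives a uniform owner in $[T]$, a uniform digit $u_i\in\{0,\dots,K-1\}$, and uniform remainders $y_i^1,\dots,y_i^T\in\{0,\dots,d-1\}$. All these choices are independent. Define the shares $x_i^j=y_i^j+dv_i^j$, where

$$v_i^j=\begin{cases}K-1&\text{if $i$ is heavy},\\u_i&\text{if $i$ is light and $j$ is its owner},\\0&\text{otherwise}.\end{cases}$$

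Let $w_i=w_0+\sum_jx_i^j$ and $f(S)=\min\{w(S),kM\}$.

In both cases, heavy weights lie in $[(1-\gamma)\Gamma,\Gamma]$, light weights are at most $\lambda\Gamma$, and $\Gamma\le M$. In particular $f$ is $M$-bounded. By Chebyshev's inequality, there are at least $k$ heavy elements with probability at least $1-\gamma$. Hence

$$\mathbb E\,OPT\ge(1-\gamma)^2k\Gamma.\tag{6}$$

**The transcript.** Consider an $\alpha$-approximation algorithm with random seed $\omega$ and at most $Q$ expected queries. We record a transcript $\Pi$ which, together with $\omega$, determines its run.

In the coarse case, a query $S$ records $\min\{x^j(S),kM\}$ for each $j\in[T]$. In the fine case, all weights are positive, so a query with $|S|\ge kM$ has answer $kM$ and records nothing. Any other query records the exact sums $x^j(S)$. In either case,

$$H(\Pi\mid\omega)\le QT\ln(kM^2+1).\tag{7}$$

Let $G$ list the owner and the heavy or light status of every element.

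**Lemma 11.** $I(u;\Pi\mid\omega,G)\ge c_1n$.

**Proof:** Let $\delta_i$ be the total variation distance between the laws of $(\omega,\Pi)$ given that $i$ is heavy and given that $i$ is light. Let $\delta$ be the average of the $\delta_i$.

We first bound $\delta$ from below. For the output $S$,

$$\Pr[i\in S\mid i\text{ heavy}]\le\Pr[i\in S]+\delta_i.$$

The expected number of heavy elements in $S$ is therefore at most $\pi(k+n\delta)\le k(c'+4\delta/\gamma)$. Consequently,

$$\mathbb Ef(S)\le k\Gamma\big(\lambda+(1-\lambda)c'+4\delta/\gamma\big).$$

Comparing with (5) and (6) gives $\delta\ge\gamma^2/4$.

Next we bound $\delta$ from above. Fix $i$, the seed $\omega$, and the entries $G_{-i}$ of the other elements. Let $P_v$ be the law of $\Pi$ when $(v_i^1,\dots,v_i^T)=v$. Under this conditioning the vectors $x^1,\dots,x^T$ are independent. A given transcript imposes a separate condition on each of them, so

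$$P_v(\tau)=\prod_{j=1}^Tq_j(\tau,v^j)$$

for suitable non-negative functions $q_j$.

Write $P_0$ for the law at $v=0$ and $P_*$ for the law at $v=(K-1,\dots,K-1)$. Write $P_{j,a}$ for the law when $v^j=a$ and the other entries vanish. On the support of $P_0$, put $r_j(\tau)=q_j(\tau,K-1)/q_j(\tau,0)$. Then

$$\mathrm{TV}(P_0,P_*)=\mathbb E_{P_0}\Big(1-\prod_jr_j\Big)^+\le\sum_j\mathbb E_{P_0}(1-r_j)^+=\sum_j\mathrm{TV}(P_0,P_{j,K-1}).$$

Let $I_j$ be the mutual information between a uniform digit $a$ and a sample of $P_{j,a}$. Each $P_{j,a}$ has divergence at most $KI_j$ from the average over $a$. Since $P_{j,0}=P_0$, Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}(P_0,P_{j,a})\le\sqrt{2KI_j}.$$

The law of $\Pi$ when $i$ is light is the average of all the $P_{j,a}$. Its distance from $P_*$ is therefore at most $2\sum_j\sqrt{2KI_j}$.

Averaging over $\omega$ and $G_{-i}$ gives

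$$\mathbb E\,\frac1T\sum_jI_j=\frac{I(u_i;\Pi\mid\omega,G)}{1-\pi}.$$

The digits $u_i$ are independent given $(\omega,G)$, so $\sum_iI(u_i;\Pi\mid\omega,G)\le I(u;\Pi\mid\omega,G)$. Jensen's inequality now yields

$$\delta\le2T\sqrt{\frac{2K_0\,I(u;\Pi\mid\omega,G)}{(1-c')n}}.$$

Together with $\delta\ge\gamma^2/4$, this proves the lemma. $\square$

**Proof of Theorem 3:** In the coarse case, Lemma 11 gives $H(\Pi\mid\omega)\ge c_1n$. This is $\Omega(n\log M)$ because $M$ is bounded.

In the fine case, condition on $\omega$, on $G$, and on all shares except the owners' shares of light elements. The conditioned shares are independent of $u$ given $(\omega,G)$, so this cannot decrease the information in Lemma 11.

The remaining shares are independent and uniform on $\{0,\dots,L^t-1\}$. Up to known constants, $\Pi$ consists of answers to adaptive linear queries on them. Since $K$ divides $L$, their leading digits in base $L$ determine the corresponding $u_i$. The digits $u_i$ of heavy elements play no role in the input. Theorem 4 therefore gives

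$$c_1n\le\frac{3H(\Pi\mid\omega)}{t-1}+\frac{5n}L.$$

By the choice of $L$, we get $H(\Pi\mid\omega)\ge c_1n(t-1)/6=\Omega(n\log M)$.

In both cases (7) proves the first claim. For the modular claim, use $f=w$ and always record the exact sums. The only change is that the right side of (7) becomes $QT\ln(nM+1)$. $\square$

#### 3.2.3 Lower bound for small precision

The remaining lower bound is an entropy form of the counting argument in [18, 19].

**Lemma 12.** Fix $0<c<\alpha\le1$. For $k\le cn$, an $\alpha$-approximation requires $\Omega(k\log(n/k)/\log(2k))$ expected queries, even for the functions $f(S)=|S\cap O|$ with $|O|=k$.

**Proof:** Choose $O$ uniformly, let $S$ be the output, and put $\rho=k/n$. With $Q$ expected queries, $I(O;S)\le Q\ln(k+1)$.

Let $O'$ be an independent copy of $O$. A hypergeometric variable has moment generating function at most that of the corresponding binomial variable [15, Theorem 4]. Thus, for $\theta\ge0$, the variational inequality for relative entropy gives

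$$\theta\alpha k\le I(O;S)+\ln\mathbb Ee^{\theta|S\cap O'|}\le I(O;S)+k\ln(1-\rho+\rho e^\theta).$$

Optimizing over $\theta$ gives $I(O;S)\ge kD(\alpha\|\rho)$, where $D$ is binary relative entropy. Finally,

$$D(\alpha\|\rho)\ge\max\{D(\alpha\|c),\ \alpha\ln(1/\rho)-\ln2\}=\Omega(\log(1/\rho)).\qquad\square$$

## 4 Algorithm for Matroid Bases and Small Precision

The algorithm repeatedly halves the ground set while preserving its value $R$.

**Algorithm 2: Halving**

1. Set $Y=E$.
2. While $|Y|>R$:
   - Split $Y$ into $2R$ possibly empty groups, each of size at most $\lceil|Y|/(2R)\rceil$.
   - Order the groups uniformly at random, and compute the marginal value of each over its predecessors.
   - Delete the groups of marginal value zero from $Y$.
3. Return $Y$.

### 4.1 Analysis of the Algorithm

**Lemma 13.** One iteration can be implemented with $O(R/\log(2R))$ expected queries.

**Proof:** We may assume $R\ge2$. Treat the groups as elements. The induced function is again integer-valued, monotone and submodular. Let $a_i$ be the expected marginal value at position $i$. By submodularity and symmetry, the $a_i$ are non-increasing. They sum to $R$, so $a_i\le R/i$.

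Query the first $i_0=\lceil R^{3/4}\rceil$ prefixes directly. Cut the remaining positions into batches of length $b=\lceil R^{1/4}\rceil$, the last possibly shorter. Call Read on each batch over the preceding prefix. If it succeeds, it returns the required marginals. Otherwise query the prefixes within the batch directly.

The batch values $W$ sum to at most $R$, and each call costs $O((b+W)/\log b)$. All calls together therefore cost $O(R/\log R)$.

By (2), a batch occupying positions $i,\dots,j$ is non-additive with probability at most $b(a_i-a_j)$. These probabilities sum to at most $bR/i_0$. The direct queries thus have expected cost $O(i_0+b^2R/i_0)=O(R^{3/4})$. $\square$

**Proof of Theorem 5:** The marginals are non-negative integers with sum $R$, so at most $R$ groups survive an iteration. Deleting the others can only increase the marginals of the survivors, so $g(Y)=R$ is preserved. The quantity $z=\lceil|Y|/R\rceil$ falls to at most $\lceil z/2\rceil$. Hence there are $O(\log(2n/R))$ iterations, and Lemma 13 gives the query bound.

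For a matroid rank function, the output is a base. The functions in Lemma 12 are rank functions of matroids with the unique base $O$. That lemma with $\alpha=1$ and $c=1/2$ gives the matching lower bound. $\square$

**Proof of Theorem 1:** Put $T=\lfloor1/\alpha\rfloor+1$, and choose $c\in(0,1/2)$ with $c+(1-c)/T<\alpha$. If $M>1/\alpha$, apply Theorem 3 and Theorem 2 with a sufficiently small constant $\varepsilon$.

If $M\le1/\alpha$, the lower bound is Lemma 12. For the upper bound we may assume $f(E)>0$. Apply Theorem 5 to $g=\min\{f,k\}$. The output is feasible and has value at least

$$\min\{f(E),k\}\ge OPT/M\ge\alpha\,OPT.$$

The query bound follows because $R\le k$ and $R\log(2n/R)/\log(2R)$ is increasing on $[1,n]$ up to a constant factor. $\square$

## 5 The $p$-system Constraint

### 5.1 Algorithm and Analysis

**Proof of Theorem 6(a):** We use decreasing thresholds as in [2]. Maintain an independent solution $S$ and an auxiliary set $C$, and let $X=S\cup C$. Put $b=\lceil V^{1/3}\rceil$. For each $\theta=M,M-1,\dots,1$, run a phase of $\lceil n\ln(M/\varepsilon)/b\rceil$ rounds. Let $N$ be the total number of rounds, so that $Nb=O(n)$.

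In a round, draw $b$ independent uniform elements and call Read over $X$. Scan them in order, adding $e$ to $S$ if $f(e\mid X)\ge\theta$ and $S\cup\{e\}$ is independent. Then, with probability $\eta=\varepsilon V/(MbN)\le1$, add $b$ fresh uniform elements to $C$.

The calls to Read cost $O(n/\log V)$. By Lemma 10, non-additive batches have expected further cost $O(b^2M/\eta)=O(nb^2/V)=O(n/\log V)$.

Let $O'$ consist of the elements of $O$ that are scanned in every phase. Each element of $O$ belongs to $O'$ with probability at least $1-\varepsilon$, so (1) gives $\mathbb Ef(O')\ge(1-\varepsilon)OPT$.

Let $S_\theta$ be the solution after phase $\theta$. If $o\in O'$ has final marginal $f(o\mid X)\ge\theta$, it was rejected in that phase for dependence. Thus $S_\theta\cup\{o\}$ is dependent. By the $p$-system property, there are at most $p|S_\theta|$ such elements. Summing over $\theta$,

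$$\sum_{o\in O'}f(o\mid X)\le p\sum_\theta|S_\theta|\le pf(S).$$

The last inequality holds because an element selected in phase $\theta$ is counted $\theta$ times and increased $f(S)$ by at least $\theta$. Hence $f(O')\le(p+1)f(S)+M|C|$. Since $M\,\mathbb E|C|\le\varepsilon V\le\varepsilon\,OPT$, the claim follows. $\square$

### 5.2 Optimality of the Greedy Ratio

As in [2, 11], we hide a large independent set whose elements receive a discount once many of them are present. Here each hidden element also has decoys that duplicate its value.

Let $\gamma\in(0,1/2)$ be a small constant and $k$ a large integer. Put

$$r=\lceil\gamma k\rceil,\qquad m=\lfloor(p+1)(k-1)-r\rfloor,\qquad N=\lceil4em/r\rceil.$$

The ground set has $m$ classes of $N$ elements each, so $n=\Theta(k)$. The objective $f(S)$ counts the classes that $S$ meets. The hidden set $O$ contains one independent uniform element from each class. All other elements are *decoys*.

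Let $a(S)$ count the classes in which $S$ has a decoy, and let $b(S)$ count the other classes that $S$ meets. Define

$$\mathrm{load}(S)=a(S)+b(S)-\frac{(b(S)-r)^+}{p+1}.$$

Adding an element increases the load by an amount in $[0,1]$. Call $S$ *regular* if it has at most two elements in each class and load at most $k$. The independent sets are the regular sets and the subsets of $O$.

**Lemma 14.** For $p\ge2$, this family is a $p$-system.

**Proof:** The family is down-closed. Let $B$ be a maximal independent subset of $Y$, and let $A\subseteq Y$ be independent.

If $B$ has $\min\{2,|Y\cap Z|\}$ elements in every class $Z$, then $|A|\le|B|$. Otherwise some element of $Y\setminus B$ is excluded by the load condition. Thus $\mathrm{load}(B)>k-1$, and in particular $|B|\ge k$.

If $A$ is regular, then

$$|A|\le2a(A)+b(A)\le2\,\mathrm{load}(A)\le2k\le p|B|.$$

It remains to consider $A\subseteq O$. If $B\subseteq O$, maximality gives $A\subseteq B$. So assume that $B$ is regular, and write $a=a(B)$ and $b=b(B)$. From

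$$k-1<\mathrm{load}(B)\le a+\frac{pb+r}{p+1}$$

we obtain $m-a\le p(a+b)$.

Let $a_2$ count the classes containing two elements of $B$, so that $|B|=a+b+a_2$. In each of the other $a-a_2$ classes with a decoy of $B$, the hidden element could be added without changing the load. By maximality, that element is not in $Y$. Therefore

$$|A|\le|Y\cap O|\le m-a+a_2\le p(a+b)+a_2\le p|B|.\qquad\square$$

**Proof of Theorem 6(b):** Consider the reference oracle that accepts a set when it meets at most $k$ classes and has at most two elements in each. It agrees with the true oracle on $S$ unless $S$ has at most two elements per class and $|S\cap O|>r$. For a fixed such $S$,

$$\Pr[|S\cap O|>r]\le\binom mr(2/N)^r\le2^{-r}.$$

Fix the seed of an algorithm making at most $Q$ queries, and count its output as one more query. Run it against the reference oracle, stopping after at most $Q+1$ queries. These queries do not depend on $O$. With probability at least $1-(Q+1)2^{-r}$, the true run is identical, and its output has value at most $k$.

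The expected value is therefore at most $k+m(Q+1)2^{-r}$, while $OPT=m$. As $k$ grows, $k/m$ tends to $1/(p+1-\gamma)$. For sufficiently small $\gamma$, the ratio $1/(p+1)+\varepsilon$ thus requires $Q=2^{\Omega(n)}$. $\square$
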